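\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\xv}{\mathbf x}
\newcommand{\eps}{\varepsilon}

\title{SySCD Revisited: Tight Rates for Parallel Coordinate Descent\\ with Dynamic Re-Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case convergence rate of SySCD, the system-aware parallel coordinate descent algorithm of Ioannou, Mendler-D\"unner and Parnell, in a parameter range that includes its default setting. The analysis shows that dynamic re-partitioning replaces the spectral norm of a thread's data by that of a single bucket. With $W$ threads, $N$ buckets and condition number $\kappa$, static partitioning needs $\Theta(1+\kappa)$ epochs per constant-factor reduction of the error. Re-partitioning across all threads needs $\Theta(1+\kappa W/N)$. The result covers non-smooth composite objectives and a single stochastic pass between synchronizations. It also gives an end-to-end $O(1/T)$ rate without strong convexity. Finally, we construct an accelerated variant. For $\kappa\ge N$ and $W\le\sqrt N$ it runs in parallel time $\tilde O(\sqrt{N\kappa}/W)$ and synchronizes $\tilde O(W\sqrt{\kappa/N})$ times, compared with $\tilde O(\sqrt\kappa)$ times for accelerated mini-batching.
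\end{abstract}

\section{Introduction}
On a multi-core machine it is expensive for threads to write to a common vector, but cheap for them to exchange read-only data. SySCD \cite{syscd} is built around this asymmetry. Every thread works on a private copy of the shared vector, coordinates are grouped into buckets that fill a cache line, and the buckets are dealt to the threads afresh in every round. In the experiments of \cite{syscd}, this re-partitioning roughly halves the number of epochs on the criteo-kaggle dataset. The convergence theorem of that paper holds for an arbitrary partition and so cannot explain the gain. Its authors leave the analysis of re-partitioning open, and they give no end-to-end rate without strong convexity. We address both questions.

\textit{Setup.} We consider
\begin{equation}\label{eq:obj}
\min_{\alpha\in\R^n}F(\alpha),\qquad F(\alpha):=f(A\alpha)+g(\alpha),\qquad g(\alpha):=\sum_i g_i(\alpha_i).
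\end{equation}
The matrix $A=[\xv_1,\dots,\xv_n]\in\R^{d\times n}$ has nonzero columns, $f$ is convex and $\gamma$-smooth, and each $g_i$ is proper, closed and $\mu$-strongly convex with $\mu\ge0$. The initial point $\alpha^0$ lies in $\operatorname{dom}g$, and $\eps_t$ is the suboptimality after $t$ outer rounds.

There are $K$ numa nodes with $P$ threads each, hence $W=KP$ threads. The coordinates form $N=n/B$ buckets of size $B$, and $M=N/W$ is an integer. Let $A_k$ and $A_\cB$ consist of the columns of node $k$ and of bucket $\cB$, and put
\[
c_A=\|A\|^2,\qquad c_K=\max_k\|A_k\|^2,\qquad c_B=\max_\cB\|A_\cB\|^2,\qquad \kappa=N\gamma c_B/\mu .
\]
Then $c_B\le c_K\le c_A\le Nc_B$ and $c_K\le PMc_B$. For columns of unit norm, $c_A$ can be as large as $n$, whereas $c_B\le B$. For $B=1$, $\kappa$ is the usual condition number of SDCA \cite{sdca}. An epoch consists of $n$ coordinate updates.

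\paragraph{Contributions.}
\begin{enumerate}
\item We prove that SySCD with its default parameters reaches accuracy $\eps$ in
\[
O\Big(\Big(1+\frac{K\gamma c_K}{\mu}+\frac{W\gamma c_B}{\mu}\Big)\log\frac{\eps_0}{\eps}\Big)
\]
epochs. The middle term disappears for a variant that re-partitions across all threads. For $\mu=0$ we prove a corresponding sublinear rate (Theorem~\ref{thm:rate}).
\item We prove matching lower bounds for both methods when $\mu>0$ (Theorem~\ref{thm:lower}). They show that re-partitioning improves the worst-case rate by a factor of up to $\Theta(M)$, and they locate the thread count at which linear speedup ends.
\item We give an accelerated variant that has linear speedup for up to $\sqrt N$ threads, up to logarithmic factors, with no condition on the data or on $\kappa$ (Theorem~\ref{thm:acc}).
\end{enumerate}

\section{Background}
We group earlier work by what it assumes about access to the data. Round counts in this section omit logarithmic factors.

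\textit{Parallel} mini-batch coordinate methods \cite{pcdm,takac} compute all updates of a round at the same point. Their step sizes must allow for correlation between the updates. With one epoch per round they reduce to proximal gradient descent, which needs $O(1+\gamma c_A/\mu)$ rounds.

\textit{Distributed} methods such as DisDCA \cite{yang} and CoCoA \cite{cocoaplus,cocoa} fix a partition $A_1,\dots,A_W$ of the columns and let each worker see its own updates. With exact local solutions the guarantee is $O(1+W\gamma\max_p\|A_p\|^2/\mu)$ rounds. Since $W\max_p\|A_p\|^2\ge c_A$, this does not improve on mini-batching; see \cite{takac} for a comparison. Zheng et al.\ \cite[Theorem 6]{dadm} obtain $O(1+\kappa)$ rounds with one local pass. The hierarchical analyses \cite{cho,snapml} also use fixed partitions.

\textit{Re-partitioning} was analyzed by Mendler-D\"unner and Lucchi \cite{ml}, the work closest to ours. They consider smooth objectives and treat the local solver as a black box. For a quadratic with Hessian $H$ their rate is $\frac1W\lambda_{\min}(\E[H_{\mathcal P}^{-1}]H)$, where $H_{\mathcal P}$ is the block-diagonal part of $H$, and they evaluate it for structured matrices. This rate is at most $1/W$, because $\operatorname{tr}(H_{\mathcal P}^{-1}H)=n$. It therefore does not give a number of epochs independent of $W$. Tu et al.\ \cite{tu} show a related benefit of random blocks for sequential Gauss--Seidel.

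Outside coordinate descent, \textit{variance-reduced} gradient methods also exploit fresh samples. For $B=1$ and $\mu>0$, DSVRG \cite{dsvrg} needs $O(1+\kappa W/n)$ rounds, with only one worker at a time performing stochastic updates. Theorem~\ref{thm:rate} shows that local coordinate descent attains the same order, which to our knowledge was not known. The accelerated version of DSVRG has parallel time $O(n/W+\sqrt{n\kappa/W})$, so its speedup on ill-conditioned problems is $\sqrt W$. Katyusha \cite[Theorem 5.4]{katyusha} with batch size $b$ needs $O((n+\sqrt{n\kappa})/b+\sqrt{\gamma c_A/\mu})$ rounds. This gives linear speedup, but the last term can equal $\sqrt\kappa$. Theorem~\ref{thm:acc} replaces it by $\sqrt{\kappa/m}$, where $m$ is the number of local steps.

\section{Bottleneck Analysis}\label{sec:bottle}
SySCD has four nested loops: $T_1$ outer rounds, $T_2$ inner rounds on each numa node, $T_3$ bucket visits per thread, and $T_4$ coordinate steps per visit. The defaults are $T_2=1$, $T_3=M$ and $T_4=B$. For these values, \cite[Theorem 1]{syscd} states that $\E[\eps_{T_1}]\le(1-\rho_{\rm old})^{T_1}\eps_0$, where
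\[
\rho_{\rm old}=\frac{(1-\theta)\mu}{\mu+W\gamma c_A},\qquad
\theta=\Big(1-\Big[1-\Big(1-\frac1n\frac{\mu}{\mu+W\gamma}\Big)^{B}\Big]\frac1N\frac{\mu}{\mu+W\gamma c_A}\Big)^{M}.
\]
Here $c_A$ is the squared norm, as in the appendix of \cite{syscd}. Two applications of Bernoulli's inequality give
\begin{equation}\label{eq:old}
1/\rho_{\rm old}\ \ge\ NW\,(1+W\gamma c_A/\mu)^2 .
\end{equation}
We distinguish four obstacles to a better bound. The first two belong to the analysis and the last two to the algorithm.

\textbf{(B1) Relative accuracies.} Each loop is compared with the exact solution of its own subproblem, so the losses of the loops multiply.

\textbf{(B2) Conditioning on the partition.} Once the partition is fixed, a thread sees only its own columns and their spectral norm enters the rate. Averaging over the partition is delicate, because a thread's iterate depends on its partition and the thread revisits buckets.

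\textbf{(B3) The node-level model.} The assignment of buckets to numa nodes is static, and $f$ is replaced by a quadratic upper bound for a whole outer round.

\textbf{(B4) Damped steps.} Every coordinate step uses $W$ times the sequential curvature, which eventually cancels the benefit of more threads.

\section{Algorithmic Optimizations}
We first write SySCD in a convenient form. We then give two variants, which address (B3) and (B4), and state the guarantees for all three methods.

\subsection{Re-Partitioning Across All Threads}
Algorithm~\ref{alg:round} describes one round on an objective $H(\beta)=h(A\beta)+g(\beta)$, where $h$ is convex and $\Gamma$-smooth. Buckets and coordinates are drawn with replacement, as in the analysis of \cite{syscd}.

\begin{algorithm}[h]
\caption{One round on $H(\beta)=h(A\beta)+g(\beta)$ with $P$ threads and $PM$ buckets}\label{alg:round}
\begin{algorithmic}[1]
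\State Partition the buckets uniformly at random into $P$ sets of size $M$.
\For{each thread $p$ in parallel, starting from $\Delta_p=0$}
\For{$t=0,\dots,T_3-1$}
\State Draw $\cB$ uniformly from the set of thread $p$, and put $w=\nabla h(A\beta+PA\Delta_p)$.
\State From $\delta=0$, minimize exactly along $T_4$ uniformly drawn coordinates of $\cB$ the function
\Statex \hspace{5em}$\psi(\delta)=w^\top A\delta+\frac{P\Gamma}2\|A\delta\|^2+g(\beta+\Delta_p+\delta)-g(\beta+\Delta_p)$.
\State $\Delta_p\gets\Delta_p+\delta$
\EndFor
\EndFor
\State \Return $\beta+\sum_p\Delta_p$
\end{algorithmic}
\end{algorithm}

An outer round of \textbf{SySCD} at $\alpha$ runs $T_2$ such rounds on every node $k$. It uses the matrix $A_k$, starts from the node's part $\alpha_{[k]}$ of $\alpha$, and takes $\Gamma=K\gamma$ and
\begin{equation}\label{eq:hk}
h_k(v)=\nabla f(A\alpha)^\top(v-A_k\alpha_{[k]})+\tfrac{K\gamma}2\|v-A_k\alpha_{[k]}\|^2 .
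\end{equation}
This is the algorithm of \cite{syscd} without any change (Appendix~\ref{app:ref}).

An outer round of \textbf{flat SySCD} runs $T_2$ rounds directly on $F$, with $h=f$, $\Gamma=\gamma$ and all $W$ threads. Evaluating the smooth part at a scaled local update follows \cite{yang,dadm}. Threads still write only to disjoint buckets and private vectors, but their buckets may reside on another node. If $K=1$ and $f$ is $\frac\gamma2\|\cdot\|^2$ plus an affine function, the two methods coincide. This case includes the Lasso, the elastic net, and the duals of $L_2$-regularized models.

\subsection{Acceleration}
Let $\mu>0$. To overcome (B4) we add momentum on the conjugate problem
\begin{equation}\label{eq:dual}
\min_w\ G(w):=f^*(w)+\phi(w),\qquad \phi=\frac1N\sum_\cB\phi_\cB,\qquad \phi_\cB(w)=N\sum_{i\in\cB}g_i^*(-\xv_i^\top w).
\end{equation}
A point $w$ determines the model $\alpha(w)=\nabla g^*(-A^\top w)$. Algorithm~\ref{alg:acc} takes proximal steps on random batches of $mW$ buckets. The conjugate of each proximal subproblem is again of the form \eqref{eq:obj}, and it is well enough conditioned for flat SySCD to have linear speedup.

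The ingredients of the outer loop are known. Mini-batch proximal steps and their analysis by stability are from \cite{mbprox}, and variance-reduced proximal steps appear in \cite{wangzhang,svrp}. The momentum is that of Katyusha \cite{katyusha}, in the loopless form of \cite{loopless}.

\begin{algorithm}[h]
\caption{Accelerated SySCD with $m$ bucket visits per thread and round}\label{alg:acc}
\begin{algorithmic}[1]
\State $b=mW$, \ $q=b/N$, \ $\sigma=1/\gamma$, \ $L=\sigma\max\{\kappa,m\}$, \ $\lambda=16L/m$
\State $\theta_2=1/(2W)$, \ $\theta_1=\min\{1/2,\sqrt{(1+\theta_2/q)\sigma/\lambda}\}$
\State Set $w=\tilde w=z=\nabla f(A\alpha^0)$ and compute $\nabla\phi(\tilde w)$.
\For{each iteration}
\State $y=\theta_1z+\theta_2\tilde w+(1-\theta_1-\theta_2)w$
\State Draw $\cB_1,\dots,\cB_b$ independently and uniformly, and put $\hat\phi=\frac1b\sum_i\phi_{\cB_i}$.
\State With $T$ rounds of flat SySCD (Appendix~\ref{app:sub}), find an approximate minimizer $w^+$ of
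\Statex \hspace{4em}$U(u)=f^*(u)+\langle\nabla\phi(\tilde w)-\nabla\hat\phi(\tilde w),u\rangle+\frac\lambda2\|u-y\|^2+\hat\phi(u)$.
\State $z\gets\big(\lambda\theta_1z+\sigma w^++\lambda(w^+-y)\big)/(\lambda\theta_1+\sigma)$
\State With probability $q$, set $\tilde w\gets w$ and recompute $\nabla\phi(\tilde w)$.
\State $w\gets w^+$
\EndFor
\State \Return $\alpha(w)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
Put $\Lambda=K\gamma c_K$ for SySCD and $\Lambda=0$ for flat SySCD. For $T_3\le M$ let $\tau=T_2T_3/M$ be the number of passes over the buckets in one outer round. For $T_3>M$ let $\tau=1$.

\begin{theorem}\label{thm:rate}
Consider SySCD or flat SySCD with any $T_2,T_3,T_4\ge1$, and define
\[
\pi=\frac{T_4}{T_4+B},\qquad \rho=\frac{\pi\min\{1,\tau\}}{66},\qquad \nu=\Lambda+\frac{W\gamma c_B}{4\pi\max\{1,\tau\}} .
\]
An outer round $\alpha\mapsto\alpha^+$ satisfies, for every $z\in\operatorname{dom}g$,
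\begin{equation}\label{eq:master}
F(\alpha)-\E F(\alpha^+)\ \ge\ \rho\Big[F(\alpha)-F(z)-\frac\nu2\|z-\alpha\|^2\Big].
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $\mu>0$, then $\E[\eps_{T_1}]\le\big(1-\rho\frac{\mu}{\mu+\nu}\big)^{T_1}\eps_0$.
\item[(b)] If $\mu\ge0$ and every point of $\{F\le F(\alpha^0)\}$ is within distance $R$ of a minimizer, then
\[
\E[\eps_{T_1}]\le\frac{2\max\{\eps_0,\nu R^2\}}{2+\rho T_1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
We reveal a thread's partition only as the thread visits it. Its next bucket is then a draw from all buckets of the node, biased towards those already visited. We cancel this bias exactly by comparing with different trial steps on visited and unvisited buckets, which resolves (B2). All loops are compared with the same point $z$, which resolves (B1). This requires that the iterates do not travel far without decreasing the objective, and we prove such a displacement bound in a norm that involves only single buckets. The complete proof is in Appendix~\ref{app:proof}.
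\end{proof}

\begin{theorem}\label{thm:lower}
Let $\mu>0$, $PM\ge2$, $T_3\le M$, $T_4\ge B$ and $\tau\ge1$, and put
\[
\chi=1+\frac\Lambda\mu+\frac{W\gamma c_B}{\tau\mu}.
\]
For SySCD and for flat SySCD, every instance satisfies $\E[\eps_{T_1}]\le(1-\frac1{132\chi})^{T_1}\eps_0$. Conversely, prescribe any $\gamma,\mu,c_B>0$ and, for SySCD, any $c_K\in[c_B,PMc_B]$. If $\chi\ge170$, there is a quadratic instance with these constants and with $\eps_0>0$ on which
\[
\E[\eps_{T_1}]\ \ge\ \Big(1-\frac{170}{\chi}\Big)^{2T_1}\eps_0\qquad\text{for all }T_1\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:acc}
Let $\mu>0$, let $1\le m\le M$ be an integer, and put $\mathcal L=\log(N(2+\kappa))$. There is an absolute constant $C$ such that Algorithm~\ref{alg:acc} with $T=\lceil C\mathcal L\rceil$ attains $\E F(\alpha(w))-\min F\le\eps$, for any $0<\eps\le\eps_0$, within an expected number of
\[
O\bigg(\Big(\frac{N+\sqrt{N\kappa}}{mW}+\sqrt{\frac\kappa m}\Big)\,\mathcal L\,\Big(\mathcal L+\log\frac{\eps_0}\eps\Big)\bigg)
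\]
synchronization rounds. In each round every thread processes at most $m$ buckets.
\end{theorem}

These two theorems are proved in Appendices~\ref{app:lower} and~\ref{app:acc}.

\section{Evaluation}
Our evaluation compares guarantees; we report no measurements. We use the default parameters and omit logarithmic factors. Parallel time counts the buckets processed per thread. Besides its coordinate steps, a visit uses one gradient of $h$. In Algorithm~\ref{alg:acc} this is a proximal map of $f^*$, which is affine when $f$ is quadratic.

\subsection{Scalability}
By Theorem~\ref{thm:lower}, flat SySCD needs $\Theta(1+\kappa W/N)$ epochs in the worst case. Its parallel time is therefore $\Theta(N/W+\kappa)$. The speedup is linear up to about $N/\kappa=\mu/(\gamma c_B)$ threads, however correlated the buckets are, and it saturates beyond that point.

Static partitioning across $W$ threads is the case $K=W$, $P=1$ of SySCD. For $M\ge2$ its worst case has $c_K=Mc_B$ and needs $\Theta(1+\kappa)$ epochs. Thus, when $\kappa\ge M$, re-partitioning gains a factor $\Theta(M)=\Theta(n/(BW))$. All columns of the hard instance are equal, so no choice of a balanced static partition avoids the loss.

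\subsection{Bottom Line Performance}
For unchanged SySCD we have $\chi\le1+2W\gamma c_A/\mu$. Theorem~\ref{thm:rate} therefore improves the epoch count \eqref{eq:old} by a factor of order at least $NW(1+W\gamma c_A/\mu)$ on every instance. The number $P$ of threads per node now multiplies only $c_B$. Increasing $T_2$ reduces that term, but Theorem~\ref{thm:lower} shows that it cannot reduce the term $K\gamma c_K/\mu$ caused by (B3).

\subsection{Comparison with DADM, DSVRG and Katyusha}
Table~\ref{tab} lists the bounds for $B=1$. Accelerated SySCD matches the parallel time of mini-batch Katyusha with a factor $\sqrt n/W$ fewer synchronizations in the worst case. Compared with accelerated DSVRG, it is faster by a factor $\sqrt W$ and synchronizes more often by the same factor. The choice $m=M$ recovers the bounds of accelerated DSVRG.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
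method & rounds & parallel time\\
\midrule
static partition, one local pass \cite{dadm} & $1+\kappa$ & $(1+\kappa)n/W$\\
DSVRG \cite{dsvrg} & $1+\kappa W/n$ & $n/W+\kappa$\\
flat SySCD (Theorems~\ref{thm:rate} and~\ref{thm:lower}) & $1+\kappa W/n$ & $n/W+\kappa$\\
\midrule
accelerated DSVRG \cite{dsvrg} & $\sqrt{W\kappa/n}$ & $\sqrt{n\kappa/W}$\\
Katyusha, batch size $\sqrt n$ \cite{katyusha} & $\sqrt\kappa$ & $\sqrt{n\kappa}/W$\\
accelerated SySCD, $m=\lfloor n/W^2\rfloor$ (Theorem~\ref{thm:acc}) & $W\sqrt{\kappa/n}$ & $\sqrt{n\kappa}/W$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees. The lower half assumes $\kappa\ge n$ and $W\le\sqrt n$.}\label{tab}
\end{table}

\begin{remark}[Scope]
We have not optimized the constants. Tightness is claimed only in the range of Theorem~\ref{thm:lower}, and only for the two algorithms considered there. For $T_3>M$ our bound ignores the additional work, so the bound of \cite{syscd} can be smaller when the local effort is very large. Sampling by permutations inside a thread is not covered.
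\end{remark}

\section{Conclusion}
Dynamic re-partitioning removes the correlation between the buckets of a numa node from the cost of adding threads to it. What remains is a term for the node-level model and a term for the damped steps, and both are necessary in the worst case. Working on $F$ directly with re-partitioning across all threads removes the first. An accelerated outer loop overcomes the second and extends linear speedup to $\sqrt N$ threads.

\appendix
\section{Appendix}

\subsection{Reference Algorithm}\label{app:ref}
Let $v=A\alpha$ and $v_k=v+A_k(\beta-\alpha_{[k]})$. In \cite[Appendix A.2]{syscd}, a thread on node $k$ performs exact coordinate minimization on
\[
\Delta\mapsto[\nabla f(v)+K\gamma(v_k-v)]^\top A_k\Delta+\tfrac{KP\gamma}2\|A_k\Delta\|^2+g(\beta+\Delta).
\]
With $h=h_k$ from \eqref{eq:hk}, Algorithm~\ref{alg:round} has $w=\nabla f(v)+K\gamma(v_k-v)+KP\gamma A_k\Delta_p$. Hence $\psi(\delta)$ is the increment of this function from $\Delta_p$ to $\Delta_p+\delta$, and the two descriptions produce the same iterates.

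\subsection{Local Subproblems in Accelerated SySCD}\label{app:sub}
The function $f^*$ is $\sigma$-strongly convex, and every $\phi_\cB$ is convex and $L$-smooth, since $L\ge Nc_B/\mu$. Let $h^*$ be $b/N$ times the sum of the first three terms of $U$. Then
\[
\frac bN\,U(u)=h^*(u)+\sum_{i=1}^b\sum_{j\in\cB_i}g_j^*(-\xv_j^\top u).
\]
This is the conjugate problem of $\min_\beta h(\hat A\beta)+\hat g(\beta)$, where $\hat A=[A_{\cB_1},\dots,A_{\cB_b}]$ and $\hat g$ is the sum of the corresponding $g_j$. A bucket that is drawn several times gets separate variables for each copy. The function $h$ is $\Gamma$-smooth with $\Gamma=N/(b\lambda)$, so
\begin{equation}\label{eq:subcond}
W\Gamma c_B/\mu\le1/16,\qquad \Gamma\|\hat A\|^2/\mu\le m/16 .
\end{equation}
We start from $\beta=(\alpha(\tilde w)_{\cB_i})_{i\le b}$, run $T$ rounds of flat SySCD with $T_2=1$, $T_3=m$ and $T_4=B$, and return $w^+=\nabla h(\hat A\beta)$.

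\subsection{Convergence Analysis}\label{app:proof}
We prove Theorem~\ref{thm:rate} from the innermost loop outwards. Consider $T_2$ consecutive rounds of Algorithm~\ref{alg:round} with iterates $\beta_0,\dots,\beta_{T_2}$. For flat SySCD, $P$ stands for $W$ in what follows, so that $P\Gamma=W\gamma$ for both methods. We assume $T_3\le M$ until stated otherwise and write $\bar\tau=\max\{1,\tau\}$. All random variables take finitely many values. We use the seminorm
\begin{equation}\label{eq:S}
\|u\|_S^2:=\Gamma\sum_\cB\Big(\|A_\cB u_\cB\|^2+\frac B{T_4}\sum_{j\in\cB}\|\xv_j\|^2u_j^2\Big)\ \le\ \frac{\Gamma c_B}{\pi}\|u\|^2,
\end{equation}
whose square is additive over buckets.

\subsubsection{SCD on One Bucket}
Fix the state $(\beta,\Delta)$ of a thread and the bucket $\cB$ that it visits. Let $\delta$ be the result of the visit and define its \emph{gain} $e:=-P\,\E\psi(\delta)\ge0$. The expectation is over the $T_4$ coordinate draws, so $e$ is a function of $(\beta,\Delta,\cB)$.

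\begin{lemma}\label{lem:bucket}
For every $u$ supported on $\cB$,
\begin{equation}\label{eq:gain}
e\ \ge\ -\pi P\Big[w^\top Au+g(\beta+\Delta+u)-g(\beta+\Delta)+\frac P2\|u\|_S^2\Big].
\end{equation}
Moreover, $P^2\,\E\|\delta\|_S^2\le12e/\pi$.
\end{lemma}

\begin{proof}
We use the Lyapunov function of \cite{nesterov,luxiao}. On $\R^\cB$ write $\psi(\delta)=\psi_0(\delta)+\sum_j\psi_j(\delta_j)$, where $\psi_0$ is the quadratic part. Its Hessian is $Q=P\Gamma A_\cB^\top A_\cB$. Let $D$ be the diagonal of $Q$, so that $\|u\|_Q^2+\frac B{T_4}\|u\|_D^2=P\|u\|_S^2$.

We may assume $\psi(u)<\infty$. Along coordinate $j$ the function $\psi$ is $D_{jj}$-strongly convex. An exact step from $x$ to $x^+$ along $j$ therefore satisfies
\[
\psi(x^+)+\tfrac{D_{jj}}2(u_j-x_j^+)^2\le\psi(x)+\tfrac{D_{jj}}2(u_j-x_j)^2+\nabla_j\psi_0(x)(u_j-x_j)+\psi_j(u_j)-\psi_j(x_j).
\]
Averaging over $j$ and using the convexity of $\psi_0$ gives
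\[
\E\big[\psi(x^+)+\tfrac12\|u-x^+\|_D^2\big]\le\psi(x)+\tfrac12\|u-x\|_D^2+\tfrac1B\big(\psi(u)-\psi(x)\big).
\]
Put $\bar e=e/P$. Since $\psi$ never increases, $\E\psi(x)\ge-\bar e$ at every step. Sum over the $T_4$ steps, use $\psi(0)=0$, and multiply by $B/T_4$:
\begin{equation}\label{eq:three}
\frac B{2T_4}\E\|u-\delta\|_D^2\ \le\ \frac{\bar e}\pi+\psi(u)+\frac B{2T_4}\|u\|_D^2 .
\end{equation}
Dropping the left side proves \eqref{eq:gain}.

Taking $u=0$ in \eqref{eq:three} gives $\frac B{T_4}\E\|\delta\|_D^2\le2\bar e/\pi$. Next take $u=\frac12\E\delta$. By Jensen's inequality, $\frac B{2T_4}\|u\|_D^2\le\bar e/(4\pi)$ and
\[
\psi(u)\le\E\psi(\delta/2)\le\tfrac12\E\psi(\delta)-\tfrac18\E\|\delta\|_Q^2\le-\tfrac18\E\|\delta\|_Q^2 .
\]
Now \eqref{eq:three} yields $\E\|\delta\|_Q^2\le10\bar e/\pi$. Adding the two bounds gives $P\,\E\|\delta\|_S^2\le12\bar e/\pi$.
\end{proof}

\subsubsection{Re-Partitioning Across Threads}
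For the round that starts at $\beta_r$ define
\[
\Phi_r(\Delta)=h(A\beta_r+PA\Delta)+Pg(\beta_r+\Delta)-(P-1)g(\beta_r).
\]
Then
\begin{equation}\label{eq:Phi}
\Phi_r(0)=H(\beta_r),\qquad \Phi_r(\Delta+\delta)\le\Phi_r(\Delta)+P\psi(\delta),\qquad H(\beta_{r+1})\le\frac1P\sum_p\Phi_r(\Delta_p).
\end{equation}
The second relation follows from the smoothness of $h$. The third holds because $h$ is convex, $g$ is separable and the $\Delta_p$ have disjoint supports. In particular, $H$ never increases.

Fix one thread. Let $\Delta_{r,t}$ be its update after $t$ visits in round $r$, and let $e_{r,t}$ be the gain of its next visit. The threads are identically distributed. Hence, by \eqref{eq:Phi}, the numbers $\E\Phi_r(\Delta_{r,t})$, for $0\le r<T_2$ and $0\le t\le T_3$, are nonincreasing in lexicographic order. They start at $H(\beta_0)$. Let $\cD$ be their total decrease. Then
\begin{equation}\label{eq:D}
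\sum_{r,t}\E e_{r,t}\le\cD,\qquad \E\Phi_r(\Delta_{r,t})\ge H(\beta_0)-\cD,\qquad \E H(\beta_{T_2})\le H(\beta_0)-\cD .
\end{equation}
The next lemma is where re-partitioning is used.

\begin{lemma}\label{lem:repart}
For $z\in\operatorname{dom}g$, $\eta\in[0,1]$ and $t<T_3$,
\[
\E e_{r,t}\ \ge\ \frac{\pi\eta}M\Big(1-\frac tM\Big)\,\E\Big[\Phi_r(\Delta_{r,t})-H(z)-\eta P\|z-\beta_r\|_S^2-\eta P^2\|\Delta_{r,t}\|_S^2\Big].
\]
\end{lemma}

\begin{proof}
Condition on the earlier rounds and on the thread's own draws in its first $t$ visits of round $r$. Do not condition on the current partition. This fixes $\beta=\beta_r$, $\Delta=\Delta_{r,t}$, $w$, and the set $\cV$ of buckets visited so far. The vector $\Delta$ vanishes outside $\cV$.

The observed draws are equally likely under every set of $M$ buckets that contains $\cV$. The thread's set is therefore conditionally uniform among these sets. So the next visit goes to a given $\cB\in\cV$ with probability $1/M$, and to a given $\cB\notin\cV$ with probability $\omega/(PM)$, where
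\[
\omega=\frac{P(M-|\cV|)}{PM-|\cV|}\ \ge\ 1-\frac tM>0 .
\]
Put $s=\eta(1-t/M)$, so that $s\le\eta$ and $s/\omega\le\eta$. Let $y=z-\beta-P\Delta$. We apply \eqref{eq:gain} with the trial step
\[
u=\frac sP\,y_\cB\quad\text{if }\cB\in\cV,\qquad\qquad u=\frac s\omega\,y_\cB\quad\text{if }\cB\notin\cV,
\]
and average its three terms over $\cB$.

\emph{Linear term.} By construction $P\,\E u=\frac sMy$. The convexity of $h$ gives
\[
P\,\E[w^\top Au]\le\frac sM\big[h(Az)-h(A\beta+PA\Delta)\big].
\]

\emph{Separable term.} On a visited bucket,
\[
\beta+\Delta+u=(1-s)(\beta+\Delta)+\tfrac sP\,z+s\big(1-\tfrac1P\big)\beta .
\]
On an unvisited bucket, $\Delta=0$ and $\beta+u=(1-\frac s\omega)\beta+\frac s\omega z$. Both are convex combinations. Weighting by the probabilities and summing over the buckets gives
\[
P\,\E\big[g(\beta+\Delta+u)-g(\beta+\Delta)\big]\le\frac sM\big[g(z)+(P-1)g(\beta)-Pg(\beta+\Delta)\big].
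\]
The bounds on these two terms add up to $\frac sM[H(z)-\Phi_r(\Delta)]$.

\emph{Quadratic term.} Outside $\cV$ we have $y=z-\beta$. On $\cV$ we use $\frac12\|y_\cB\|_S^2\le\|(z-\beta)_\cB\|_S^2+P^2\|\Delta_\cB\|_S^2$. Thus
\[
\frac{P^2}2\E\|u\|_S^2=\frac{s^2}{2M}\sum_{\cB\in\cV}\|y_\cB\|_S^2+\frac{s^2P}{2M\omega}\sum_{\cB\notin\cV}\|y_\cB\|_S^2\le\frac{s\eta}M\big[P\|z-\beta\|_S^2+P^2\|\Delta\|_S^2\big].
\]
Insert the three bounds into \eqref{eq:gain} and take expectations.
\end{proof}

\begin{lemma}\label{lem:move}
For all $r\le T_2$ we have $P\,\E\|\beta_r-\beta_0\|_S^2\le84\bar\tau\cD/\pi$. For all $r<T_2$ and $t\le T_3$ we have $P^2\,\E\|\Delta_{r,t}\|_S^2\le84\bar\tau\cD/\pi$.
\end{lemma}

\begin{proof}
Index the visits by triples $i=(\text{round},\text{thread},\text{time})$. Let $\delta_i$ and $e_i$ be the update and the gain of visit $i$. Let $J_i$ be the number of later visits to the same bucket during the $T_2$ rounds, and put $a_i=(\bar\tau+J_i)(\bar\tau+J_i+1)$.

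In each of the $T_2T_3$ time slots, the current owner of a bucket draws it with probability $1/M$, independently of the past. Hence, given the history up to and including visit $i$, the variable $J_i$ is binomial with mean at most $\bar\tau$. Its second moment is at most $\bar\tau+\bar\tau^2$, so the conditional mean of $a_i$ is at most $4\bar\tau^2+3\bar\tau\le7\bar\tau^2$.

The visits to one bucket have distinct values of $J_i$. Their numbers $1/a_i$ thus sum to at most $\sum_{j\ge0}\frac1{(\bar\tau+j)(\bar\tau+j+1)}=1/\bar\tau$. Apply the Cauchy--Schwarz inequality in each bucket, and then Lemma~\ref{lem:bucket}. For every fixed set $I$ of indices this gives
\[
\E\Big\|\sum_{i\in I}\delta_i\Big\|_S^2\le\frac1{\bar\tau}\sum_{i\in I}\E\big[a_i\|\delta_i\|_S^2\big]\le7\bar\tau\sum_{i\in I}\E\|\delta_i\|_S^2\le\frac{84\bar\tau}{\pi P^2}\sum_{i\in I}\E e_i .
\]
By \eqref{eq:D}, the last sum is at most $P\cD$ for the visits that make up $\beta_r-\beta_0$. It is at most $\cD$ for those that make up $\Delta_{r,t}$.
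\end{proof}

\subsubsection{Overall Rate}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\Sigma=\frac{T_2}M\sum_{t<T_3}(1-t/M)$, which lies in $[\tau/2,\tau]$. Sum Lemma~\ref{lem:repart} over $r$ and $t$. Using \eqref{eq:D}, Lemma~\ref{lem:move} and $\|z-\beta_r\|_S^2\le2\|z-\beta_0\|_S^2+2\|\beta_r-\beta_0\|_S^2$, we get
\[
\cD\ \ge\ \pi\eta\Sigma\Big[H(\beta_0)-H(z)-2\eta P\|z-\beta_0\|_S^2-\cD-\frac{252\,\eta\bar\tau}\pi\cD\Big].
\]
Choose $\eta=1/(16\bar\tau)$. After moving the terms with $\cD$ to the left, its coefficient is at most $1+\frac1{16}+\frac{252}{256}<\frac{66}{32}$. Also $\pi\eta\Sigma\ge\pi\min\{1,\tau\}/32$. With \eqref{eq:S} we conclude that
\begin{equation}\label{eq:node}
H(\beta_0)-\E H(\beta_{T_2})\ \ge\ \cD\ \ge\ \rho\Big[H(\beta_0)-H(z)-\frac{W\gamma c_B}{8\pi\bar\tau}\|z-\beta_0\|^2\Big].
\end{equation}
When the bracket is negative, this holds simply because $\cD\ge0$. If $T_3>M$, apply the argument to the first $M$ visits of the first round. By \eqref{eq:Phi}, later visits and rounds only add to the decrease, so \eqref{eq:node} holds with $\tau=1$.

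For flat SySCD, \eqref{eq:node} is \eqref{eq:master}. For SySCD let $\hat F(z)=f(A\alpha)+\sum_kh_k(A_kz_{[k]})+g(z)$. Then
\[
\hat F(\alpha)=F(\alpha),\qquad F(z)\le\hat F(z)\le F(z)+\tfrac\Lambda2\|z-\alpha\|^2 .
\]
The first inequality is the CoCoA bound \cite{cocoaplus}. It follows from the smoothness of $f$ and $\|\sum_kv_k\|^2\le K\sum_k\|v_k\|^2$. The second follows from the convexity of $f$. Summing \eqref{eq:node} over the nodes gives \eqref{eq:master}. The same inequalities show that $F$ never increases.

Now let $\alpha^\star$ be a minimizer nearest to $\alpha$, let $\eps=F(\alpha)-F(\alpha^\star)$, and take $z=\alpha+s(\alpha^\star-\alpha)$ with $s\in[0,1]$. The bracket in \eqref{eq:master} is at least
\[
s\eps+\tfrac12\big(\mu s(1-s)-\nu s^2\big)\|\alpha^\star-\alpha\|^2 .
\]
The choice $s=\mu/(\mu+\nu)$ proves (a). For (b), put $C_0=\max\{\eps_0,\nu R^2\}$ and $s_t=2/(2+\rho t)$. We have $\eps_0\le C_0s_0$. If $\E\eps_t\le C_0s_t$, then
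\[
\E\eps_{t+1}\le(1-\rho s_t)C_0s_t+\tfrac12\rho C_0s_t^2\le\frac{C_0s_t}{1+\rho s_t/2}=C_0s_{t+1}.\qedhere
\]
\end{proof}

\subsection{Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\pi\ge1/2$ and $\tau\ge1$, the upper bound follows from Theorem~\ref{thm:rate}(a). For the lower bound let $g=\frac\mu2\|\cdot\|^2$.

\emph{Instance for SySCD.} In $\R^{n/K}$ let $\Pi_B$ be the orthogonal projector onto the vectors that are constant on each bucket, and $\Pi_1$ the projector onto the constant vectors. Give every node the same matrix $A_0$, with $A_0^\top A_0=a\Pi_B+a'\Pi_1$. Here $a,a'\ge0$ solve $a+a'=c_K$ and $a+a'/(PM)=c_B$, which is possible because $c_B\le c_K\le PMc_B$. The node and bucket norms are then as prescribed. If $K\ge2$, take $f=\frac\gamma2\|\cdot\|^2$ and $\alpha^0=(\mathbf 1,-\mathbf 1,0,\dots,0)$, written node by node. If $K=1$, take the $\gamma$-smooth function $f=0$ and $\alpha^0=\mathbf 1$.

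\emph{Instance for flat SySCD.} Let all columns be equal, with squared norm $c_B/B$, and take $f=\frac\gamma2\|\cdot\|^2$. Let $\alpha^0$ be $1$ on one bucket, $-1$ on another and $0$ elsewhere.

In all cases $F$ is a positive definite quadratic form and $\nabla f(A\alpha^0)=0$. The outer rounds are independent, identically distributed random linear maps. Let $\mathsf T$ be their mean. We claim that $\mathsf T\alpha^0=(1-s)\alpha^0$ for some $s\in\R$.

For SySCD, all nodes solve the same problem up to the scalar multiple of $\mathbf 1$ at which they start. That problem is invariant under permuting the buckets and permuting the coordinates within a bucket. The mean output of each node is therefore the same multiple of its input. For flat SySCD, $\mathsf T$ commutes with these permutations. It thus preserves the vectors that are constant on buckets, and acts as a scalar on those among them that sum to zero. This proves the claim.

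Let $H$ and $\beta_0$ be the objective and the starting point of the first node in the first outer round. For flat SySCD take $H=F$ and $\beta_0=\alpha^0$. Then $\E\beta_{T_2}=(1-s)\beta_0$. By \eqref{eq:D} and Jensen's inequality,
\[
0\le\cD\le H(\beta_0)-H\big((1-s)\beta_0\big)=\Big(\mu s-\frac{\mu+\Lambda}2s^2\Big)\|\beta_0\|^2 .
\]
Hence $s\ge0$, $s(\mu+\Lambda)\le2\mu$ and $\cD\le\mu s\|\beta_0\|^2$. On each bucket $\beta_0$ is constant, and the constant vector is an eigenvector of $A_\cB^\top A_\cB$ with eigenvalue $c_B$. Lemma~\ref{lem:move} and Jensen's inequality now give
\[
s^2W\gamma c_B\|\beta_0\|^2\le P\|\E\beta_{T_2}-\beta_0\|_S^2\le168\,\tau\cD\le168\,\tau\mu s\|\beta_0\|^2 .
\]
Together these bounds give $s\chi\le170$. Finally, the mean iterate after $T_1$ rounds is $\mathsf T^{T_1}\alpha^0$, so $\E[\eps_{T_1}]\ge F(\mathsf T^{T_1}\alpha^0)=(1-s)^{2T_1}\eps_0$.
\end{proof}

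\subsection{Accelerated Rate}\label{app:acc}
We need a standard conversion between \eqref{eq:obj} and \eqref{eq:dual}; compare \cite{sdca,certs}.

\begin{lemma}\label{lem:gap}
Let $c=1+\gamma c_A/\mu$. For $\alpha\in\operatorname{dom}g$ and $w\in\operatorname{dom}f^*$,
\[
G(\nabla f(A\alpha))-\min G\le c\,(F(\alpha)-\min F),\qquad F(\alpha(w))-\min F\le c\,(G(w)-\min G).
\]
\end{lemma}

\begin{proof}
Let $w=\nabla f(A\alpha)$ and $u=\alpha(w)$. The Fenchel--Young equalities give $F(\alpha)+G(w)=w^\top A(\alpha-u)+g(\alpha)-g(u)$. For $s\in[0,1]$ it follows that
\[
\min F\le F(\alpha+s(u-\alpha))\le F(\alpha)-s\big(F(\alpha)+G(w)\big)+\tfrac12\big(\gamma c_As^2-\mu s(1-s)\big)\|u-\alpha\|^2 .
\]
Take $s=1/c$ and use weak duality, $F(\alpha)\ge-\min G$. The second inequality follows by exchanging the two problems, since $g^*$ is $(1/\mu)$-smooth and $f^*$ is $(1/\gamma)$-strongly convex.
\end{proof}

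\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $w^\star$ minimize $G$ and put $\bar G=G-G(w^\star)$. Define
\[
Z(z)=\frac{\theta_1(\lambda\theta_1+\sigma)}2\|z-w^\star\|^2,\qquad C_1=\frac{\theta_2+\theta_1/2}q,\qquad \Psi=\bar G(w)+C_1\bar G(\tilde w)+Z(z).
\]
Fix the state at the start of an iteration. Let
\[
\ell_\cB(u)=\phi_\cB(u)-\phi_\cB(\tilde w)-\langle\nabla\phi_\cB(\tilde w),u-\tilde w\rangle\ \ge0 .
\]
Let $\ell$ be the average of the $\ell_\cB$ over all buckets, and $\hat\ell$ their average over the batch. Put $\hat G=G-\ell+\hat\ell$. Then $\E\hat G(u)=G(u)$ for fixed $u$, and $G-\ell$ is $f^*$ plus an affine function. After adding a constant to $U$ we have $U=\hat G+\frac\lambda2\|\cdot-y\|^2$. Let $\hat w$ be the exact minimizer of $U$. Let $\hat z$ and $\hat\Psi$ be the next values of $z$ and $\Psi$ that would result from $w^+=\hat w$.

\emph{Step 1: an exact proximal step.} Let $V(u)=\hat\ell(u)-\hat\ell(\hat w)-\langle\nabla\hat\ell(\hat w),u-\hat w\rangle\ge0$. Since $\xi=\lambda(y-\hat w)$ lies in $\partial\hat G(\hat w)$,
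\[
\hat G(u)\ge\hat G(\hat w)+\langle\xi,u-\hat w\rangle+\tfrac\sigma2\|u-\hat w\|^2+V(u).
\]
Average this over $u=w^\star,\tilde w,w$ with weights $\theta_1$, $\theta_2$ and $\theta_3=1-\theta_1-\theta_2\ge0$. The weighted mean of these points is $y+\theta_1(w^\star-z)$. Therefore
\[
\theta_1\hat G(w^\star)+\theta_2\hat G(\tilde w)+\theta_3\hat G(w)\ge\hat G(\hat w)+\theta_2V(\tilde w)+\frac{\|\xi\|^2}\lambda+\theta_1\Big[\langle\xi,w^\star-z\rangle+\frac\sigma2\|w^\star-\hat w\|^2\Big].
\]
The quadratic $u\mapsto\langle\xi,u-z\rangle+\frac\sigma2\|u-\hat w\|^2+\frac{\lambda\theta_1}2\|u-z\|^2$ is minimized at $\hat z$, and its minimum is at least $-\|\xi\|^2/(2\lambda\theta_1)$. Evaluating it at $w^\star$ shows that the last term above is at least $-\frac{\|\xi\|^2}{2\lambda}+Z(\hat z)-\frac{\lambda\theta_1}{\lambda\theta_1+\sigma}Z(z)$. Taking expectations,
\begin{equation}\label{eq:exact}
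\E\big[\hat G(\hat w)+\theta_2V(\tilde w)-G(w^\star)+Z(\hat z)\big]\le\theta_3\bar G(w)+\theta_2\bar G(\tilde w)+\frac{\lambda\theta_1}{\lambda\theta_1+\sigma}Z(z).
\end{equation}

\emph{Step 2: from $\hat G$ to $G$.} We use replace-one stability \cite{stability,mbprox}. Let $\hat w'$ be the minimizer when $\cB_1$ is replaced by an independent copy. Let $w^-$ minimize the $\lambda$-strongly convex function $U-\ell_{\cB_1}/b$. That function has the subgradient $-\nabla\ell_{\cB_1}(\hat w)/b$ at $\hat w$, so $\|\hat w-w^-\|\le\|\nabla\ell_{\cB_1}(\hat w)\|/(\lambda b)$. The pairs $(\hat w,w^-)$ and $(\hat w',w^-)$ have the same distribution. With $\Xi=\E\|\nabla\ell_{\cB_1}(\hat w)\|^2$ we get $\E\|\hat w-\hat w'\|^2\le4\Xi/(\lambda b)^2$. By exchangeability, smoothness and the Cauchy--Schwarz inequality,
\[
\E\big[G(\hat w)-\hat G(\hat w)\big]=\E\big[\ell_{\cB_1}(\hat w')-\ell_{\cB_1}(\hat w)\big]\le\frac{2\Xi}{\lambda b}+\frac{2L\Xi}{(\lambda b)^2}\le\frac{4\Xi}{\lambda b}.
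\]
Each $\ell_\cB$ is convex and $L$-smooth with $\nabla\ell_\cB(\tilde w)=0$. Hence
\[
\|\nabla\ell_\cB(\hat w)\|^2\le2L\big[\ell_\cB(\tilde w)-\ell_\cB(\hat w)-\langle\nabla\ell_\cB(\hat w),\tilde w-\hat w\rangle\big],
\]
and averaging over the batch gives $\Xi\le2L\,\E V(\tilde w)$. Since $8L/(\lambda b)=\theta_2$, the left side of \eqref{eq:exact} is at least $\E[\bar G(\hat w)+Z(\hat z)]$. Including the random update of $\tilde w$,
\[
\E\hat\Psi\le\Big(1-\frac{\theta_1}2\Big)\bar G(w)+\Big(C_1-\frac{\theta_1}2\Big)\bar G(\tilde w)+\frac{\lambda\theta_1}{\lambda\theta_1+\sigma}Z(z)\le(1-\rho')\Psi,
\]
where
\[
\frac1{\rho'}=\max\Big\{\frac2{\theta_1},\ \frac1q+\frac{2\theta_2}{q\theta_1},\ 1+\frac{\lambda\theta_1}\sigma\Big\}
=O\bigg(\frac1q+\sqrt{\Big(1+\frac{\theta_2}q\Big)\frac\lambda\sigma}\bigg)
=O\Big(\frac{N+\sqrt{N\kappa}}{mW}+\sqrt{\frac\kappa m}\Big).
\]
The last step uses $\lambda/\sigma=16\max\{\kappa/m,1\}$, $\theta_2/q=N/(2mW^2)$ and $mW\le N$.

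\emph{Step 3: the inexact step.} Write $X\lesssim Y$ if $X\le(N(2+\kappa))^{C'}Y$ for an absolute constant $C'$. The numbers $m,q,\theta_1,\theta_2,\rho',L/\sigma,\lambda/\sigma$ and their inverses are all $\lesssim1$. Put $Y=\Psi+\hat\Psi$, so that $\E Y\le2\Psi$. The strong convexity of $G$ and the definition of $Z$ give $\sigma\|x-w^\star\|^2\lesssim Y$ for each $x\in\{w,\tilde w,z,y,\hat w,\hat z\}$. Because $\hat\ell\ge0$ and $\ell(\hat w)\le\frac L2\|\hat w-\tilde w\|^2$,
\[
U(\tilde w)-U(\hat w)\le\bar G(\tilde w)+\tfrac\lambda2\|\tilde w-y\|^2+\ell(\hat w)\lesssim Y .
\]
Let $\zeta=U(w^+)-U(\hat w)$. By \eqref{eq:subcond} and Theorem~\ref{thm:rate}(a), each round on the subproblem multiplies its expected suboptimality by at most $1-1/137$. Apply Lemma~\ref{lem:gap} to the subproblem, at its starting point and at its output. Given the batch, this yields
\[
\E[\zeta\mid\cB_1,\dots,\cB_b]\le(1+m/16)^2\exp(-T/137)\big(U(\tilde w)-U(\hat w)\big).
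\]
Hence $\E\zeta\lesssim\exp(-T/137)\Psi$.

By strong convexity $\sigma\|w^+-\hat w\|^2\le2\zeta$. The next value $z^+$ satisfies $z^+-\hat z=\frac{\lambda+\sigma}{\lambda\theta_1+\sigma}(w^+-\hat w)$. Moreover, $G$ is the sum of $U$ and the function $\ell-\hat\ell-\frac\lambda2\|\cdot-y\|^2$. The gradient of the latter is $(2L+\lambda)$-Lipschitz, and its norm at $\hat w$ is at most $2L\|\hat w-\tilde w\|+\lambda\|\hat w-y\|\lesssim\sqrt{\sigma Y}$. The actual next potential $\Psi^+$ therefore satisfies
\[
\Psi^+-\hat\Psi=G(w^+)-G(\hat w)+Z(z^+)-Z(\hat z)\lesssim\zeta+\sqrt{\zeta Y}.
\]
By the Cauchy--Schwarz inequality, $\E[\Psi^+-\hat\Psi]\lesssim\exp(-T/274)\Psi$. For a large enough absolute constant $C$, the choice $T=\lceil C\mathcal L\rceil$ thus gives $\E\Psi^+\le(1-\rho'/2)\Psi$.

\emph{Step 4: counting rounds.} By Lemma~\ref{lem:gap} and $\gamma c_A/\mu\le\kappa$, the initial potential is $\lesssim\eps_0$, and the output satisfies $F(\alpha(w))-\min F\lesssim\Psi$. So $O\big((\mathcal L+\log(\eps_0/\eps))/\rho'\big)$ iterations suffice. An iteration takes one round to set up the subproblem and $T$ rounds to solve it. Recomputing $\nabla\phi(\tilde w)$ takes $\lceil N/b\rceil$ rounds and happens with probability $q=b/N$, which adds at most two rounds in expectation. The initial and final passes over the data take $O(N/b)$ rounds. This proves the theorem.
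\end{proof}

\end{document}
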